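\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qrb}{\mathbf{Q}_{\mathrm{rb}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pair}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The Taylor-RBM along gapped paths]{Global Convergence of the Taylor-Reduced Basis Method along Gapped Paths: A Square-Root Law for Affine Hermitian Eigenvalue Problems}
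\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Taylor-reduced basis method approximates the lowest $M$-dimensional eigenspace of a parametric Hermitian matrix from derivatives at one reference parameter. Stamm and Zeng determined its order of accuracy near that parameter. For real-analytic families, we prove geometric convergence in the derivative order at every parameter that can be reached without closing the spectral gap, with bounds independent of the matrix size. Our main result concerns families that are affine along a segment, on which the matrix changes by at most $\kappa\geq1$ times the smallest gap. The worst-case convergence factor then lies between $\tanh(c\sqrt{\kappa})$ and $\tanh(C\sqrt{\kappa\log 2M})$, with absolute constants $c,C>0$. The prefactor in this upper bound is not explicit, and we also give a fully explicit bound with $M$ in place of $\log 2M$. The main tool is an estimate for harmonic measure on the Riemann surface of the eigenvalues.
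\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\A$ be a real-analytic mapping from an open set $\mathcal P\subseteq\mathbb R^d$ into the Hermitian $N\times N$ matrices, with eigenvalues $\lambda_1(\bmu)\leq\dots\leq\lambda_N(\bmu)$. Fix a cluster size $1\leq M<N$ and a reference parameter $\bmu_0$ in the \emph{gap region}
\[
\mathcal G:=\{\bmu\in\mathcal P:\lambda_M(\bmu)<\lambda_{M+1}(\bmu)\}.
\]
On $\mathcal G$, the total eigenprojector $\Pj(\bmu)$ of the $M$ lowest eigenvalues is real-analytic. The \emph{Taylor-reduced basis method} (Taylor-RBM) of order $n$ works in the space
\[
\mathcal V_n:=\operatorname{span}\{\ran\partial^{\boldsymbol\beta}\Pj(\bmu_0):|\boldsymbol\beta|\leq n\}.
\]
It returns a minimizer $\Qrb(\bmu)$ of $\tr\A(\bmu)\Q$ over the rank-$M$ orthogonal projectors $\Q$ with range in $\mathcal V_n$. Its accuracy is governed by the \emph{projection error}
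\[
e_n(\bmu):=\|\bPi_n^\perp\Pj(\bmu)\|,
\]
where $\bPi_n$ is the orthogonal projector onto $\mathcal V_n$.

Stamm and Zeng \cite{SZ26} proved that the errors in the projector and in the Ritz-value sum are $\mathcal O(|\bmu-\bmu_0|^{n+1})$ and $\mathcal O(|\bmu-\bmu_0|^{2n+2})$. Their theorem needs only $\mathrm C^{n+1}$-regularity, but it concerns a fixed order $n$ and the limit $\bmu\to\bmu_0$. It does not say whether raising the order helps at a given $\bmu$, or which order is needed there. These are the questions studied here. For a single family the spaces $\mathcal V_n$ eventually become stationary, so an informative answer has to be uniform in $N$.

Our most precise answer is for the following class. We write $(\A,\bmu_0,\bmu)\in\mathfrak A(\kappa,M,R)$ if there are matrices $\A_0,\V$ and a number $\gamma>0$ such that, for $0\le t\le1$ and $\bmu_t:=\bmu_0+t(\bmu-\bmu_0)$,
\begin{equation}\label{eq:class}
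\begin{gathered}
\A(\bmu_t)=\A_0+t\V,\qquad \lambda_{M+1}(\bmu_t)-\lambda_M(\bmu_t)\geq\gamma,\\
\|\V\|\leq\kappa\gamma,\qquad\|\A_0\|\leq R\gamma.
\end{gathered}
\end{equation}
The dimensions $N$ and $d$ are arbitrary, and eigenvalues may cross inside the cluster. The \emph{worst-case convergence factor} is
\[
\rho(\kappa,M):=\sup_{R>0}\ \limsup_{n\to\infty}\ \sup_{\mathfrak A(\kappa,M,R)}e_n(\bmu)^{1/n}.
\]
We prove that there is an absolute constant $C$ such that, for all $\kappa>0$ and $M\geq1$,
\begin{equation}\label{eq:main}
\tanh\Bigl(\frac\pi4\,\vartheta\Bigr)\leq\rho(\kappa,M)\leq\tanh\bigl(C\sqrt{\log2M}\;\vartheta\bigr),
\qquad\vartheta:=\sqrt{1+\kappa}-1.
\end{equation}
By comparison, the perturbation series itself is only guaranteed to converge for $\kappa<1/2$ \cite[Chap.~II, \S3]{Kato}.

The mechanism is the following. Along the segment, $\bPi_n^\perp\Pj$ has a zero of order $n+1$ at $t=0$. The Schwarz lemma spreads this smallness over any simply connected domain on which $\Pj$ is bounded and holomorphic. The usual strip of width $1/\kappa$ gives the factor $\tanh(C\kappa)$. For large clusters no wider strip need exist, because avoided crossings place branch points all along the segment. However, $\bPi_n^\perp$ does not depend on $t$, so the smallness can also be carried around the branch points, on the Riemann surface of the eigenvalues. Estimating harmonic measure on that surface yields the upper bound in \eqref{eq:main}.

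\subsection{Literature review and state-of-the-art}
Taylor spaces were analyzed for parametric equations by Fink and Rheinboldt \cite{FR83}. For eigenvalue problems, error bounds near the reference parameter are due to Garrigue and Stamm \cite{GS24} for one parameter and to Stamm and Zeng \cite{SZ26} for several.

In physics the method is a form of \emph{eigenvector continuation}, reviewed in \cite{DEFKL24}. Frame et al.\ \cite{Frame18} showed by repeated re-expansion that the derivatives at one point approximate the eigenvector of a pencil beyond the radius of convergence. They also noted that a branch point does no harm if all sheets meeting there are represented in the basis. The qualitative principle behind our results is therefore theirs. Sarkar and Lee \cite{SL21} studied convergence ratios by series expansions and experiments. These two papers do not bound the rate in terms of the gap.

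For bases built from snapshots, geometric convergence was proved by Sirkovi\'c and Kressner \cite{SK16} and, including extrapolation, by Hrobat and Nakatsukasa \cite{HN26}. Their rates are expressed through a complex ellipse on which the eigenvectors are analytic. Srivastava \cite{Sri26} bounds Kolmogorov widths using a radius of analyticity proportional to the gap. We know of no earlier estimate of the type \eqref{eq:main}, in either direction.

Several of our tools come from elsewhere. The exponential cost of continuation along a strip is quantified in \cite{Tre20}, and continuation of Taylor series to Riemann surfaces in \cite{CD22}. Han and Choi \cite{HC26} use the concavity of $\tr\A\Pj$ to bound the length of adiabatic paths, and the same concavity enters Section~\ref{subsec:affine}. We also use a Lyapunov argument from inertia theory \cite{OS62}, the boundary form of the Dirichlet integral \cite{Doob62}, Moser's device of testing with negative powers \cite{Moser61} in a nonlocal form as in \cite{Kas09}, and ultraproducts \cite{Hei80}. The lower bound is built from a standard Cowen--Douglas operator \cite{CD78}.

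\subsection{Contributions}
\begin{itemize}
\item For real-analytic families, Theorem~\ref{thm:analytic} gives an explicit geometric bound on the whole connected component of $\bmu_0$ in $\mathcal G$. For such families it contains the local orders of \cite{SZ26}.
\item On the class \eqref{eq:class}, Theorem~\ref{thm:explicit} gives $e_n\leq2\tanh^{n+1}(80\sqrt{M\kappa})$ for every $n$.
\item Theorem~\ref{thm:main} replaces $M$ by a multiple of $\log2M$ in this rate. The price is a non-explicit prefactor depending on $\kappa$, $M$ and $R$.
\item Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:main}, at every order. For fixed $M$, the two sides of \eqref{eq:main} thus agree up to a constant factor in the argument of $\tanh$.
\end{itemize}

\subsection{Organisation of the manuscript}
Section~\ref{sec:rr} reduces both errors of the method to $e_n$. Section~\ref{sec:cont} contains the explicit bounds. Section~\ref{sec:curve} develops the potential theory of the spectral curve, and Section~\ref{sec:rate} proves \eqref{eq:main}. Section~\ref{sec:concl} lists what remains open.

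\subsection{General notations}
We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms, $\sigma(\cdot)$ for the spectrum, $\Q^\perp:=\mat I-\Q$, and $z=x+\ii y$. Scalars are identified with multiples of $\mat I$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

Given a real-analytic path $[0,1]\to\mathcal G$ from $\bmu_0$ to $\bmu$, we write $\A(t)$ and $\Pj(t)$ for the values along it. By the chain rule,
\begin{equation}\label{eq:zero}
\bPi_n^\perp\Pj(t)=\mathcal O(t^{n+1})\qquad\text{as }t\to0.
\end{equation}
Our upper bounds use no other property of $\mathcal V_n$.

\section{The Rayleigh--Ritz step away from the reference parameter}\label{sec:rr}

Far from $\bmu_0$ the reduced matrix need not have a gap, and $\Qrb$ need not be unique. The following standard estimate needs only the gap of the full matrix.

\begin{lemma}[Reduction to the projection error]\label{lem:rr}
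If $\lambda_{M+1}(\bmu)-\lambda_M(\bmu)\geq\gamma>0$, then every minimizer $\Qrb$ at $\bmu$ satisfies
\[
\gamma\,e_n^2\leq\gamma\,\|\Qrb-\Pj\|^2\leq\tr\A(\Qrb-\Pj)\leq2M\|\A\|\,e_n^2.
\]
\end{lemma}

\begin{proof}
Let $\Q$ be an orthogonal projector of rank $M$. Then $\|\Q-\Pj\|=\|\Q^\perp\Pj\|$, which gives the first inequality. Moreover, $\tr\Pj^\perp\Q=\tr\Pj\Q^\perp=\|\Q^\perp\Pj\|_{\mathrm F}^2$. Hence
\[
\tr\A(\Q-\Pj)=\tr\A\Pj^\perp\Q-\tr\A\Pj\Q^\perp
\]
lies between $\gamma\|\Q^\perp\Pj\|_{\mathrm F}^2$ and $2\|\A\|\|\Q^\perp\Pj\|_{\mathrm F}^2$. This gives the second inequality. For the third, compare $\Qrb$ with a projector satisfying $\ran\bPi_n\Pj\subseteq\ran\Q\subseteq\mathcal V_n$, for which $\|\Q^\perp\Pj\|_{\mathrm F}^2\leq Me_n^2$.
\end{proof}

Thus the projector error has the same convergence factor as $e_n$, and the Ritz-value error has its square.

\section{Holomorphic continuation of total eigenprojectors}\label{sec:cont}

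\subsection{Real-analytic families}
We first turn radii of analyticity along a path into a rate.

\begin{lemma}[Schwarz lemma along a path]\label{lem:schwarz}
Let $r:[0,1]\to(0,\infty)$ be bounded and measurable. Suppose that for each $t$, the germ of $\Pj$ at $t$ extends holomorphically to the disc $|z-t|<r(t)$ with norm at most $2$. Then
\[
e_n(\bmu)\leq2\tanh^{n+1}\Bigl(\int_0^1\frac{\mathrm dt}{r(t)}\Bigr).
\]
\end{lemma}

\begin{proof}
Two intersecting discs share a subinterval of $[0,1]$, so the extensions agree. The union of the discs is bounded and simply connected. Let $\phi$ map it conformally onto the unit disc with $\phi(0)=0$. By \eqref{eq:zero} and the Schwarz lemma, $e_n\leq2|\phi(1)|^{n+1}$. The Schwarz--Pick lemma on the disc around $t$ gives $|\phi'(t)|/(1-|\phi(t)|^2)\leq1/r(t)$. Integration yields $\operatorname{artanh}|\phi(1)|\leq\int_0^1\mathrm dt/r$.
\end{proof}

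\begin{lemma}[A criterion for bounded spectral projectors]\label{lem:cone}
Let $\Pj$ be an orthogonal projector of rank $M$, and set $\mat J_1:=4\Pj^\perp-\Pj$ and $\mat J_2:=\Pj^\perp-4\Pj$. Suppose that a matrix $\B$ satisfies $\re\mat x^*\mat J_i\B\mat x>0$ for $i=1,2$ and all $\mat x\neq\mat0$. Then $\B$ has no eigenvalue on $\ii\mathbb R$, and its spectral projector for the left half-plane has rank $M$ and norm at most $5/3$.
\end{lemma}

\begin{proof}
An eigenvector for an eigenvalue on $\ii\mathbb R$ would contradict the hypothesis. Both forms $\mat x^*\mat J_i\mat x$ increase along solutions of $\dot{\mat x}=\B\mat x$. They are therefore nonpositive on the stable subspace and nonnegative on the unstable one. For a stable unit vector $\mat x$ and an unstable unit vector $\mat y$, we obtain
\[
2\|\Pj^\perp\mat x\|\leq\|\Pj\mat x\|\qquad\text{and}\qquad2\|\Pj\mat y\|\leq\|\Pj^\perp\mat y\|.
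\]
The two dimensions are thus at most, and hence equal to, $M$ and $N-M$. Also $|\mat x^*\mat y|\leq\sin(2\arctan\frac12)=\frac45$, so the norm is at most $(1-\frac{16}{25})^{-1/2}$.
\end{proof}

\begin{theorem}[Convergence along gapped paths]\label{thm:analytic}
Let a real-analytic path join $\bmu_0$ to $\bmu$, with $\lambda_{M+1}-\lambda_M\geq\gamma>0$ along it. Suppose that $\A(t)$ extends holomorphically to the complex $r_0$-neighborhood of $[0,1]$ and that $\|\A'\|\leq L$ there. Then
\[
e_n(\bmu)\leq2\tanh^{n+1}\bigl(\max\{8L/\gamma,\,1/r_0\}\bigr)\qquad\text{for all }n\geq0.
\]
\end{theorem}

Every point of the component of $\bmu_0$ in $\mathcal G$ is the endpoint of such a path, for instance a polynomial one. For a short segment we may take $L$ and $1/r_0$ to be $\mathcal O(|\bmu-\bmu_0|)$, and Lemma~\ref{lem:rr} then gives the local orders $n+1$ and $2n+2$.

\begin{proof}
Let $s$ be the midpoint of the gap of $\A(t)$ and take $\Pj=\Pj(t)$ in Lemma~\ref{lem:cone}. We have $\mat J_i(\A(t)-s)\geq\gamma/2$ and $\|\mat J_i\|=4$. So the lemma applies to $\B=\A(z)-s$ whenever $|z-t|<\min\{r_0,\gamma/(8L)\}$. The resulting projector is holomorphic in $z$ and continues $\Pj$. Now apply Lemma~\ref{lem:schwarz}.
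\end{proof}

\subsection{Affine families}\label{subsec:affine}
In the affine case, most of the discs can be taken much larger.

\begin{theorem}[Explicit bound for affine families]\label{thm:explicit}
On $\mathfrak A(\kappa,M,R)$, for any $R$,
\[
e_n(\bmu)\leq2\tanh^{n+1}\bigl(\min\{8\kappa,\,80\sqrt{M\kappa}\}\bigr)\qquad\text{for all }n\geq0.
\]
\end{theorem}

\begin{proof}
By the preceding proof, the radius $1/(8\kappa)$ is admissible in Lemma~\ref{lem:schwarz} at every $t$. The function $\Lambda(t):=\tr\A(t)\Pj(t)$ is concave, being the minimum of the affine functions $\tr\A(t)\Q$. Since $\Lambda'=\tr\V\Pj$, we have $\int_0^1|\Lambda''|\leq2M\kappa\gamma$. For $0<t<1$, let $r=r(t)$ be the largest number with
\[
r\leq\min\{t,1-t\}\qquad\text{and}\qquad r\int_{t-r}^{t+r}|\Lambda''|\leq\frac\gamma{72}.
\]
We claim that the radius $r/2$ is admissible too.

Put $\Pj:=\Pj(t)$, $\Pj_\pm:=\Pj(t\pm r)$ and $\B_\pm:=\A(t\pm r)-s_\pm$, where $s_\pm$ is the midpoint of the gap at $t\pm r$. Then $|\B_\pm|=\B_\pm(\mat I-2\Pj_\pm)\geq\gamma/2$. The trace identity of \cite[Sec.~2]{SZ26}, which follows by expanding the square, reads $\tr|\B_\pm|(\Pj-\Pj_\pm)^2=\tr\B_\pm(\Pj-\Pj_\pm)$. Therefore
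\[
\bigl\||\B_\pm|^{1/2}(\Pj-\Pj_\pm)\bigr\|_{\mathrm F}^2=\Lambda(t)\pm r\Lambda'(t)-\Lambda(t\pm r)\leq\gamma/72.
\]
With $q_\pm:=\mat x^*|\B_\pm|\mat x\geq\gamma\|\mat x\|^2/2$, the Cauchy--Schwarz inequality gives
\[
|\mat x^*(\Pj_\pm-\Pj)\B_\pm\mat x|\leq q_\pm/6.
\]
Let $\mat J_i^\pm$ be formed from $\Pj_\pm$ as $\mat J_i$ is from $\Pj$. Then $\mat J_i^\pm\B_\pm\geq|\B_\pm|$ and $\mat J_i-\mat J_i^\pm=5(\Pj_\pm-\Pj)$. For $|z-t|<r/2$, the numbers $c_\pm:=\frac12(1\pm(z-t)/r)$ satisfy $\re c_\pm>\frac{\sqrt3}2|c_\pm|$. Hence
\[
\re\bigl(c_\pm\,\mat x^*\mat J_i\B_\pm\mat x\bigr)\geq\bigl(\re c_\pm-\tfrac56|c_\pm|\bigr)q_\pm>0\qquad(\mat x\neq\mat0).
\]
The matrix $c_+\B_++c_-\B_-$ differs from $\A(z)$ by a scalar, so Lemma~\ref{lem:cone} proves the claim.

By the maximality of $r(t)$, we have for every $h>0$
\[
\frac1{r(t)}\leq\frac1h+\frac{72}\gamma\int_{[t-h,t+h]\cap[0,1]}|\Lambda''|+\frac1{\min\{t,1-t\}}.
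\]
The first two terms integrate to at most $1/h+288M\kappa h$, which is below $34\sqrt{M\kappa}$ for the best $h$. Using $\min\{a,b\}\leq\sqrt{ab}$ for the last term, we get
\[
\int_0^1\min\Bigl\{\frac2{r(t)},8\kappa\Bigr\}\dd t\leq68\sqrt{M\kappa}+\int_0^1\frac{4\sqrt\kappa\dd t}{\sqrt{\min\{t,1-t\}}}\leq80\sqrt{M\kappa}.
\]
Lemma~\ref{lem:schwarz} completes the proof.
\end{proof}

\begin{remark}[Limits of continuing the total projector]\label{rem:limits}
Take the direct sum of the $M$ pencils
\[
\begin{pmatrix}t-t_j&1/(2M)\\1/(2M)&t_j-t\end{pmatrix},\qquad t_j=\frac{j-1/2}M,\quad j=1,\dots,M.
\]
Here $\kappa=M$, and $\Pj$ is singular at $t_j\pm\ii/(2M)$. Every admissible radius is below $1/\kappa$, so Lemma~\ref{lem:schwarz} cannot give a factor below $\tanh\kappa$. The upper bound in \eqref{eq:main} needs a different argument.
\end{remark}

\section{Potential theory on the spectral curve}\label{sec:curve}

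The results of this section will be applied to a limit of matrix pencils, so we work in an arbitrary Hilbert space. Let $\A(z)=\A_0+z\V$ with bounded self-adjoint $\A_0,\V$ and $\|\V\|\leq1$. Let $\eta>0$ and $J:=(-\eta,1+\eta)$. We assume the following.
\begin{itemize}
\item[(G)] There is $g\in\mathrm C^\infty(\mathbb R)$ with $|g'|\leq1$ such that, for all $t\in J$, we have $\dist(g(t),\sigma(\A(t)))\geq\eta$, and the spectral projector $\Pj(t)$ of $\A(t)$ for $(-\infty,g(t))$ has rank $M$.
\end{itemize}

\subsection{The surface}
Let $T:=\{z:x\in J,\ |y|<\eta\}$. For $z\in T$, the spectrum of $\A(z)$ lies within distance $|y|$ of $\sigma(\A(x))$, so it avoids the line $\re\lambda=g(x)$. To the left of this line there are $M$ eigenvalues counted with multiplicity, which we call \emph{low}. Their total projector $\Pj(z)$ is holomorphic on $T$, and they are the roots of a monic polynomial with holomorphic coefficients \cite[Chap.~VII, \S1.3]{Kato}.

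For $y\neq0$ and $\lambda\in\mathbb C$, let $\ell$ be the affine function with real coefficients such that $\ell(z)=\lambda$. Its slope is $\beta=\im\lambda/y$. If $\A(z)\mat u=\lambda\mat u$ and $\|\mat u\|=1$, then
\begin{equation}\label{eq:line}
\ell(t)=\langle\A(t)\mat u,\mat u\rangle\quad(t\in\mathbb R),\qquad\text{and so}\qquad|\beta|\leq1.
\end{equation}
We consider the open set
\[
\mathcal U:=\{(z,\lambda):z\in T,\ \re\lambda<g(x)\}\ \cup\ \bigcup_{t\in J}\{(z,\lambda):y\neq0,\ \ell(t)<g(t)\}
\]
and the part $\mathcal C:=\{(z,\lambda)\in\mathcal U:\lambda\in\sigma(\A(z))\}$ of the spectrum in it.

\begin{lemma}[The spectral curve]\label{lem:curve}
The set $\mathcal C$ is an analytic curve, closed in $\mathcal U$, and $z$ is not constant on any of its branches. For $(z,\lambda)\in\mathcal C$, the number $\lambda$ is an eigenvalue of $\A(z)$.
\end{lemma}

\begin{proof}
On the first part of $\mathcal U$ this was shown above. Fix $t\in J$ and $\alpha>0$ with $\A(t)+\alpha\Pj(t)\geq g(t)+\eta$. If $y\neq0$ and $\ell(t)<g(t)$, then
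\[
\frac{\A(z)+\alpha\Pj(t)-\lambda}{z-t}=\frac{\A(t)+\alpha\Pj(t)-\ell(t)}{z-t}+\V-\beta
\]
has uniformly definite imaginary part and is therefore invertible. So $\A(z)-\lambda$ is a rank-$M$ perturbation of an invertible holomorphic family. It fails to be invertible exactly where a holomorphic $M\times M$ determinant vanishes, and then it has a kernel. For fixed $z$, the admissible $\lambda$ form a half-plane. The determinant is not identically zero there, since $\sigma(\A(z))$ is bounded.
\end{proof}

Let $X$ be the normalization of $\mathcal C$ \cite[\S6]{Chirka}. This is a Riemann surface, possibly disconnected, with a proper holomorphic map $(z,\lambda):X\to\mathcal U$ onto $\mathcal C$ that is injective outside a discrete set. The low eigenvalues form an open subset $X_T$, which is a branched covering of $T$ of some degree $m\leq M$. Put
\[
S:=\{\zeta\in X:y>0\}\qquad\text{and}\qquad\Gamma:=\{\zeta\in X:y=0\}\subseteq X_T.
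\]
By Rellich's theorem \cite[Chap.~VII, \S3.1]{Kato}, the eigenvalues of a self-adjoint family do not branch at real points. Thus $\Gamma=J\times\{1,\dots,m\}$, the function $z$ is a local coordinate near $\Gamma$, and $\lambda$ is a real-analytic function $\xi_j(x)\leq g(x)-\eta$ on the $j$-th arc. Complex conjugation induces a reflection of $X$ in $\Gamma$. We fix an exhaustion of $X$ by symmetric, smoothly bounded, relatively compact open sets $X_\nu$, and set $S_\nu:=S\cap X_\nu$.

\subsection{A kernel between the eigenvalue branches}
Each component of $S$ carries the nonconstant positive harmonic function $y$. Hence the Green functions of the $S_\nu$ increase to a finite, symmetric Green function $G$ of $S$ \cite{AS60}, which we take to be zero between different components. By odd reflection in $\Gamma$, it extends to $X\times X$, and the convergence holds near $\Gamma$ with all derivatives. Near a diagonal point of $\Gamma\times\Gamma$, the difference $G-\log|(z-\bar z')/(z-z')|$ is smooth.

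For $q=(t,k)\in\Gamma$, let $\mathcal K_q:=\frac12\partial_{y'}G(\cdot,q)$ be the Poisson kernel. It is harmonic on $X\setminus\{q\}$, nonnegative on $S$ and zero on $\Gamma\setminus\{q\}$. Near $q$ it differs by a harmonic function from
\[
h_t:=\im\frac1{t-z}=\frac y{|z-t|^2}.
\]
From now on $\delta:=t-x$. For distinct $x,t\in J$, define
\[
p_{jk}(x,t):=\delta^2\,\partial_y\mathcal K_{(t,k)}(x,j)\qquad\text{and}\qquad p_{j0}(x,t):=1-\sum_{k=1}^mp_{jk}(x,t).
\]
For $t\notin J$ we set $p_{jk}:=0$ and $p_{j0}:=1$. Sums over $j$ and $k$ always run from $1$ to $m$. The properties of $G$ show that $p_{jk}(x,t)=p_{kj}(t,x)\geq0$, and that $\delta^{-2}\bigl((p_{jk})_{j,k}-\mat I_m\bigr)$ is smooth on $J\times J$.

\begin{lemma}[Moment inequalities]\label{lem:moments}
For distinct $x,t\in J$ we have $p_{j0}\geq0$ and
\begin{align}
\sum_kp_{jk}\bigl(\xi_k(t)-g(t)\bigr)&\leq\xi_j(x)+\delta\,\xi_j'(x)-g(t),\label{eq:first}\\
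\sum_kp_{jk}\bigl(\xi_k(t)-\xi_j(x)\bigr)^2&\leq\delta^2.\label{eq:second}
\end{align}
\end{lemma}

One may read $p_{jk}$ as the probability that a random path in the upper half-plane from $x$ to $t$ carries branch $j$ to branch $k$, and $p_{j0}$ as the probability of being lost. Then \eqref{eq:first} says that losses force the branches to bend below their tangents.

\begin{proof}
Fix $t$ and a real number $\xi$. Since $\lambda=\ell(t)+\beta(z-t)$, we have on $S$
\begin{gather*}
U_0:=\im\frac1{t-z}=h_t,\qquad U_1:=\im\frac{\lambda-g(t)}{t-z}=h_t\,(\ell(t)-g(t)),\\
U_2:=\im\Bigl(\frac{(\lambda-\xi)^2}{t-z}+z\Bigr)=h_t\,(\ell(t)-\xi)^2+(1-\beta^2)y.
\end{gather*}
Let $U$ be one of these functions, and let $c_k$ be $1$, $\xi_k(t)-g(t)$ or $(\xi_k(t)-\xi)^2$, respectively. In $w:=U-\sum_kc_k\mathcal K_{(t,k)}$ the poles cancel, so $w$ is harmonic on $X$ and zero on $\Gamma$. We claim that $w\geq0$ on $S$.

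The functions $U_0$ and $U_2$ are nonnegative by \eqref{eq:line}. If we form $w$ with the Poisson kernels of $S_\nu$, it is therefore nonnegative on $\partial S_\nu$, and hence on $S_\nu$. Now let $\nu\to\infty$.

For $U_1$ we have $c_k<0$, so $w\geq U_1$. Consider a sequence in $S$ on which $w\leq-\epsilon<0$. Along it $\ell(t)<g(t)$. Since $\ell(t)$ is bounded by \eqref{eq:line}, $h_t$ stays above a positive constant, which means that $z$ stays in a disc tangent to $\mathbb R$ at $t$. Pass to a subsequence on which $(z,\lambda)$ converges. If the limit of $z$ is not $t$, then the limit point has $y>0$ and $h_t(\ell(t)-g(t))\leq-\epsilon$. If it is $t$, then the limit of $\lambda$ lies in $\sigma(\A(t))$ and equals $\lim\ell(t)\leq g(t)$, so it is a low eigenvalue. In both cases the limit point lies in $\mathcal U$. By properness a subsequence converges in $X$, and its limit is not in $\Gamma$, where $w=0$. Thus $\{\zeta\in S:w\leq-\epsilon\}$ is compact. As $S$ has no compact component, the minimum principle shows that this set is empty.

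The claim implies $\partial_yw(x,j)\geq0$. For $\xi=\xi_j(x)$, the three values of $\delta^2\partial_yU(x,j)$ are $1$ and the right-hand sides of \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

For a function $\phi=(\phi_j)$ on $\Gamma$, define
\begin{align*}
(\mathcal L\phi)_j(x)&:=\operatorname{p.v.}\int_{\mathbb R}\Bigl(\sum_kp_{jk}\phi_k(t)-\phi_j(x)\Bigr)\frac{\mathrm dt}{\delta^2},\\
\mathcal E(\phi)&:=\sum_j\int_J\int_{\mathbb R}\Bigl(\frac12\sum_kp_{jk}|\phi_j(x)-\phi_k(t)|^2+p_{j0}|\phi_j(x)|^2\Bigr)\frac{\mathrm dt\dd x}{\delta^2}.
\end{align*}

\begin{lemma}[Boundary inequalities]\label{lem:boundary}\leavevmode
\begin{enumerate}
\item[(a)] Every complex $\phi\in\mathrm C_c^\infty(\Gamma)$ satisfies $\pi\bigl|\im\int_\Gamma\bar\phi\,\phi'\dd x\bigr|\leq\mathcal E(\phi)$.
\item[(b)] Let $v\geq0$ be bounded, continuous, superharmonic and symmetric on $X$. Then $\mathcal Lv\leq0$ at every point of $\Gamma$ near which $v$ is harmonic.
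\end{enumerate}
\end{lemma}

\begin{proof}
For large $\nu$, let $\Phi_\nu$ be harmonic on $S_\nu$, with boundary values $\phi$ on $\Gamma$ and zero elsewhere. These functions converge to $\Phi:=\pi^{-1}\int_\Gamma\mathcal K_q\,\phi(q)\dd q$. Near the $j$-th arc, $\Phi$ is the half-plane Poisson integral of $\phi_j$ plus an integral with a smooth kernel. Differentiating both parts gives $\pi\partial_y\Phi=\mathcal L\phi$ on $\Gamma$.

(a) The theorems of Stokes and Green give
\[
\Bigl|\im\int_\Gamma\bar\phi\,\phi'\dd x\Bigr|=2\Bigl|\int_{S_\nu}\mathrm d\re\Phi_\nu\wedge\mathrm d\im\Phi_\nu\Bigr|\leq\int_{S_\nu}|\nabla\Phi_\nu|^2=-\int_\Gamma\bar\phi\,\partial_y\Phi_\nu\dd x.
\]
The right-hand side tends to $-\pi^{-1}\int_\Gamma\bar\phi\,\mathcal L\phi\dd x$, which equals $\mathcal E(\phi)/\pi$ by the symmetry of $p$.

(b) Choose $\phi\in\mathrm C_c^\infty(\Gamma)$ with $0\leq\phi\leq v$ and $\phi=v$ near the given point. By the minimum principle on $S_\nu$, we have $\Phi\leq v$ on $S$, with equality at that point. Hence $\mathcal L\phi\leq\pi\partial_yv$ there, and $\partial_yv=0$ by symmetry. Let $\phi$ tend to $v$ pointwise.
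\end{proof}

\subsection{A lower bound for harmonic measure}
Let $\mathcal B_0,\mathcal B_1\subseteq X_T$ be the compact sets lying over the closed discs of radius $\eta/4$ around $0$ and $1$. For large $\nu$, let $v_\nu$ be the continuous function that equals $1$ on $\mathcal B_0$, vanishes on $\partial X_\nu$ and is harmonic in between. The increasing limit $v:=\lim v_\nu$ is the harmonic measure of $\mathcal B_0$. It is continuous, symmetric, superharmonic, and harmonic off $\mathcal B_0$. It is positive on $X_T$, because every component of $X_T$ meets $\mathcal B_0$.

\begin{proposition}[Harmonic measure along a gap]\label{prop:harnack}
There are absolute constants $c,C>0$ such that {\upshape(G)} and $\eta\log2M\leq c^2$ imply
\[
v\geq\omega:=\exp\bigl(-C\sqrt{\eta^{-1}\log2M}\,\bigr)\qquad\text{on }\mathcal B_1.
\]
\end{proposition}

The proof follows the sum of $v^{-a}$ over the branches, for a small exponent $a$. Harnack's inequality in $T$ bounds its exponential growth rate by a multiple of $a/\eta$. The moment inequalities improve this to $a^2/\eta$.

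\begin{proof}
Let $c\in(0,1/4]$ be a constant to be fixed in Step~5. Until then, no implied constant depends on it. Set
\[
a:=\sqrt{\eta\log2M}\leq c,\qquad H:=c\eta/a\in[\eta,1/4],\qquad u:=-\log v,\qquad E:=e^{au}.
\]
For $z\in T$, let $Z(z)$ be the sum of $E$ over the $m$ points of $X_T$ above $z$, counted with multiplicity.

\emph{Step 1: short distances.}
The function $(v_1,\dots,v_m)\mapsto(\sum_jv_j^{-a})^{-1/a}$ is concave and increasing. So $Z^{-1/a}$ is superharmonic off the branch values, and by continuity on all of $T$. Suppose that $Z\leq\theta$ on a closed set $D\subseteq[0,1]$ of diameter at most $\eta/2$ and measure at least $\eta/32$. Let $x_0$ be the midpoint of its convex hull. Comparison with the harmonic measure of $D$ in the upper half of the disc $|z-x_0|<\eta$ gives $Z^{-1/a}\gtrsim\theta^{-1/a}$ for $|z-x_0-\ii\eta/2|\leq\eta/8$. Next compare with the harmonic measure of this small disc in $T$, and estimate the latter by a Harnack chain. This yields
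\[
Z(z)^{-1/a}\geq\theta^{-1/a}e^{-C(1+|z-x_0|/\eta)}\qquad\text{if }\dist(z,[0,1])\leq\eta/4.
\]
Since $a\leq aH/\eta=c$, we conclude for such $z$ that
\begin{equation}\label{eq:short}
Z(z)\lesssim\theta\qquad\text{if }\dist(z,D)\leq4H.
\end{equation}
As $Z=m$ on $[0,\eta/4]$, this gives $Z_-:=\max_{[0,4H]}Z\lesssim M$.

Now fix $\tau\in[4H,1]$ and put $Z_+:=\max_{[\tau-4H,\tau]}Z$. Choose a smooth $\varphi$ that is supported in $[H,\tau-H]$, equals $1$ on $[2H,\tau-2H]$, is monotone on the two remaining intervals, and satisfies $|\varphi'|\leq2/H$. Let
\[
\bar Z:=\int_{\tau-2H}^{\tau-H}|(\varphi^2)'|\,Z\dd x.
\]
The weight is a probability density bounded by $4/H$. By Markov's inequality, $Z\leq2\bar Z$ on a subset of this interval of measure at least $H/8$. Divide the interval into equal pieces of length between $\eta/4$ and $\eta/2$. One of them contains an admissible set $D$, so \eqref{eq:short} gives
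\begin{equation}\label{eq:Zplus}
Z_+\lesssim\bar Z.
\end{equation}

\emph{Step 2: an energy estimate.}
On $\Gamma$ put $F:=\varphi^2E$, and define the finite quantities
\[
I:=\int_0^\tau Z\dd x,\qquad K:=\sum_j\iint_{|\delta|<H}F_j(x)\,p_{j0}\,\frac{\mathrm dt\dd x}{\delta^2},\qquad W:=K+\frac IH.
\]
For a pair of points $(x,j),(t,k)\in\Gamma$, a plain letter denotes the value at the first point and a tilde the value at the second. Let $\Delta:=u-\tilde u$ and
\[
\pair{Y}:=\sum_{j,k}\iint_{|\delta|<H}\chi(\Delta)\,Y\,p_{jk}\,\frac{\mathrm dt\dd x}{\delta^2},
\]
where $\chi$ equals $1$, $\frac12$ or $0$ for positive, zero or negative argument. Thus each unordered pair is counted once, in an order for which $\tilde E\leq E$. By the symmetry of $p$, the principal-value integral of $Y$ over all ordered pairs equals $\pair{Y+Y^{\mathrm s}}$, where $Y^{\mathrm s}$ is $Y$ with the points swapped. Principal values converge uniformly for $x\in\operatorname{supp}\varphi$, near which $v$ is smooth. All pairs with $|\delta|<H$ that meet $\operatorname{supp}\varphi$ lie over $[0,\tau]$.

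Divide the inequality $\mathcal Lv\leq0$ of Lemma~\ref{lem:boundary}(b) by $v$. The integrand becomes $\delta^{-2}(\sum_kp_{jk}(e^\Delta-1)-p_{j0})$, which is at least $-\delta^{-2}$. We use this lower bound for $|\delta|\geq H$, multiply by $F$ and integrate over $\Gamma$. The result is
\[
\pair{F(e^\Delta-1)-\tilde F(1-e^{-\Delta})}\leq K+2I/H.
\]
For $\Delta>0$, convexity gives $\tilde\varphi^2\leq e^{\Delta/2}\varphi^2+(\varphi-\tilde\varphi)^2/(1-e^{-\Delta/2})$. Hence the expression in brackets is at least
\[
E(1-e^{-\Delta})(\varphi^2e^\Delta-\tilde\varphi^2)\geq\tfrac12F\Delta^2-2E(\varphi-\tilde\varphi)^2.
\]
Since $\sum_kp_{jk}\leq1$, we have $\pair{E(\varphi-\tilde\varphi)^2}\leq8I/H$. Therefore
\begin{equation}\label{eq:energy}
\pair{F\Delta^2}\lesssim W.
\end{equation}

\emph{Step 3: a flux estimate.}
Let $\psi:\mathbb R\to[-1,1]$ be smooth with
\begin{equation}\label{eq:psi}
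\sup_x\int_{\mathbb R}\frac{(\psi(t)-\psi(x))^2}{\delta^2}\dd t\leq\frac{64}H.
\end{equation}
Take $\phi:=\sqrt{2+\psi}\;\varphi\,e^{(a/2+\ii)u}$. Then $\im\bar\phi\phi'=a^{-1}(2+\psi)\varphi^2E'$, and for $\Delta\geq0$,
\[
|\phi-\tilde\phi|^2\lesssim F\Delta^2+E(\varphi-\tilde\varphi)^2+E(\psi-\tilde\psi)^2.
\]
By \eqref{eq:energy} and \eqref{eq:psi}, the range $|\delta|<H$ contributes at most $CW$ to $\mathcal E(\phi)$. The range $|\delta|\geq H$ contributes at most $CI/H$, because $|\phi|^2\leq3F$. Applying Lemma~\ref{lem:boundary}(a) to this $\phi$, and again with $\psi=0$, gives
\begin{equation}\label{eq:flux}
\Bigl|\int\varphi^2Z'\dd x\Bigr|+\Bigl|\int\psi\,\varphi^2Z'\dd x\Bigr|\lesssim aW.
\end{equation}

\emph{Step 4: the loss term.}
Put $b_j:=\xi_j-g\leq-\eta$. Inequality \eqref{eq:first} gives
\[
\eta\,p_{j0}\leq-b\,p_{j0}\leq\delta\,\xi_j'(x)-(\tilde g-g)-\sum_kp_{jk}(\tilde b-b).
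\]
Multiply by $F/\delta^2$, and integrate over $|\delta|<H$ in the principal-value sense and then over $\Gamma$. The term containing $\xi_j'$ is odd in $\delta$ and drops out. After symmetrization,
\begin{equation}\label{eq:loss}
\eta K\leq\int_0^H\!\!\int_{\mathbb R}\bigl(f(x+s)-f(x)\bigr)\bigl(g(x+s)-g(x)\bigr)\frac{\mathrm dx\dd s}{s^2}+\pair{(\tilde F-F)(\tilde b-b)},
\end{equation}
where $f:=\varphi^2Z$.

The first term on the right equals $H\int\psi f'\dd x$, where
\[
\psi:=\frac1H\int_0^H\psi_s\dd s,\qquad\psi_s(x):=\frac1{s^2}\int_{x-s}^x\bigl(g(t+s)-g(t)\bigr)\dd t.
\]
The function $\psi$ is an average of translates of $g'$, so it is smooth. We have $|\psi_s|\leq1$ and $|\psi_s'|\leq2/s$, so the integral in \eqref{eq:psi} is at most $16/s$ for $\psi_s$. Minkowski's inequality then gives \eqref{eq:psi} for $\psi$. By \eqref{eq:flux}, the first term is at most $H(CaW+Z_-+Z_+)$.

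For the second term, \eqref{eq:second} and $|g'|\leq1$ give $\sum_kp_{jk}(\tilde b-b)^2\leq4\delta^2$. For $\Delta\geq0$,
\[
|\tilde F-F|\leq a\Delta F+|\varphi^2-\tilde\varphi^2|\,E.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the first summand contributes at most $a\pair{F\Delta^2}^{1/2}(8HI)^{1/2}\lesssim aHW$. The second summand is at most $4|\delta|E/H$, and it vanishes unless $x$ is within $3H$ of $0$ or $\tau$. It contributes at most $CH(Z_-+Z_+)$. Since $aH=c\eta$, inequality \eqref{eq:loss} becomes
\begin{equation}\label{eq:K}
aK\lesssim c\,(aW+Z_-+Z_+).
\end{equation}

\emph{Step 5: conclusion.}
We have $aW=aK+aI/H$. For small $c$, \eqref{eq:K} therefore gives $aW\lesssim c(Z_-+Z_+)+aI/H$. Integration by parts shows that $\int\varphi^2Z'\dd x\geq\bar Z-Z_-$. Combining this with \eqref{eq:Zplus} and \eqref{eq:flux}, we find
\[
Z_+\lesssim Z_-+aW\lesssim M+cZ_++aI/H.
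\]
We fix $c$ so small that the term $cZ_+$ can be absorbed. Then
\[
Z(\tau)\lesssim M+\frac aH\int_0^\tau Z\dd x.
\]
By Step~1 this also holds for $0\leq\tau\leq4H$. As $a/H=c^{-1}\log2M$, Gronwall's lemma gives $Z\leq(2M)^C$ on $[0,1]$. By \eqref{eq:short}, the same bound with a larger $C$ holds for $|z-1|\leq\eta/4$. Hence $u\leq Ca^{-1}\log2M$ on $\mathcal B_1$, as asserted.
\end{proof}

\section{The convergence factor of the Taylor-Reduced Basis Method}\label{sec:rate}

\subsection{The upper bound}

\begin{theorem}[Square-root law with logarithmic dependence on the cluster size]\label{thm:main}
There is an absolute constant $C$ with the following property. For all $\kappa,R>0$ and $M\geq1$ there is a finite number $C_{\kappa,M,R}$ such that
\[
e_n(\bmu)\leq C_{\kappa,M,R}\,\tanh^{n+1}\bigl(C\sqrt{\kappa\log2M}\,\bigr)
\]
for all $(\A,\bmu_0,\bmu)\in\mathfrak A(\kappa,M,R)$ and all $n\geq0$, whatever the dimensions $N$ and $d$.
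\end{theorem}

We cannot apply Proposition~\ref{prop:harnack} to each matrix pencil separately, because the projectors of nearly coincident eigenvalues are not uniformly bounded for complex $z$. We apply it to a limit pencil, in which such eigenvalues have merged.

\begin{proof}
Scale $\A$ so that $\gamma=1/\kappa$, and hence $\|\V\|\leq1$. Put $\eta:=\gamma/5$. If $\eta\log2M>c^2$, then $\kappa\lesssim\sqrt{\kappa\log2M}$ and Theorem~\ref{thm:explicit} applies. Otherwise, let $\omega$ be the number in Proposition~\ref{prop:harnack}. We have
\[
2^{-\omega/2}\leq1-\omega/4\leq\tanh\bigl(\tfrac12\log(8/\omega)\bigr)\qquad\text{and}\qquad\log(8/\omega)\lesssim\sqrt{\kappa\log2M}.
\]
It therefore suffices to rule out a sequence of pencils $\A_i$ from the class and of orders $n_i$ whose projection errors satisfy
\begin{equation}\label{eq:contra}
\|\bPi_{(i)}^\perp\Pj_i(1)\|>i\,2^{-(n_i+1)\omega/2}.
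\end{equation}
Here $\bPi_{(i)}$ projects onto the Taylor space of order $n_i$ of the $i$-th family. Suppose that such a sequence exists.

\emph{Step 1: the limit pencil.}
By Weyl's inequality, the gap of each $\A_i(t)$ is at least $3\eta$ on $J$. The midpoints of these gaps are $1$-Lipschitz and uniformly bounded functions of $t$. By the Arzel\`a--Ascoli theorem and mollification, we may pass to a subsequence for which all $\A_i$ satisfy (G) with the same $g$.

Fix a free ultrafilter on $\mathbb N$ and form the Hilbert space ultraproduct of the underlying spaces \cite{Hei80}. Its elements are the bounded sequences of vectors, modulo those whose norms tend to zero along the ultrafilter. A bounded sequence of matrices acts on it termwise, and this action respects sums, products and adjoints. The resulting operator is invertible if and only if the smallest singular values have a positive limit along the ultrafilter. Orthogonal projectors of rank $M$ give an orthogonal projector of rank $M$. Hence the $\A_i$ define a pencil $\A$ that satisfies (G).

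The smallest singular value of $\A_i(z)-\lambda$ is Lipschitz in $(z,\lambda)$, uniformly in $i$. So we also have the following property.
\begin{itemize}
\item[(R)] On any compact set of pairs $(z,\lambda)$ with $\lambda\notin\sigma(\A(z))$, the resolvents $(\A_i(z)-\lambda)^{-1}$ exist and share a common bound for infinitely many $i$.
\end{itemize}

\emph{Step 2: removing the exceptional points.}
Apply Section~\ref{sec:curve} to $\A$. By Dini's theorem, we can fix $\nu$ with $v_\nu\geq3\omega/4$ on $\mathcal B_1$. At all but finitely many points of $\overline{X_\nu}$, the curve $\mathcal C$ is locally the graph of a holomorphic function of $z$. Let $z_1,\dots,z_l$ be the values of $z$ at the exceptional points. Choose a circle $\Sigma$ around $1$, of radius at most $\eta/4$, that avoids these values. Put
\[
w:=\epsilon\sum_{k=1}^l\log\frac{L}{|z-z_k|},
\]
with $L$ so large that $w\geq0$ on $\overline{X_\nu}$, and $\epsilon>0$ so small that $w\leq\omega/4$ over $\Sigma$. The compact set $Y:=\{\zeta\in\overline{X_\nu}:w\leq1\}$ contains no exceptional point. So there is $\varrho\in(0,\eta/2)$ such that, for every $\zeta\in Y$, the only point of $\sigma(\A(z(\zeta)))$ within distance $3\varrho$ of $\lambda(\zeta)$ is $\lambda(\zeta)$ itself.

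By (R), for infinitely many $i$ the Riesz projectors
\[
\mat R_i(\zeta):=-\frac1{2\pi\ii}\oint_{|s|=\varrho}\bigl(\A_i(z(\zeta))-\lambda(\zeta)-s\bigr)^{-1}\dd s
\]
are holomorphic near $Y$ and bounded on $Y$ by a number $C_Y$ independent of $i$. In the same application of (R), we include all pairs with $z\in\Sigma$, $|\lambda|\leq\sup_i\|\A_i(z)\|$ and $\re\lambda\leq g(x)$ for which $\lambda$ has distance at least $\varrho$ from the low eigenvalues of $\A(z)$. Then, for these $i$,
\begin{equation}\label{eq:sum}
\Pj_i(z)=\sum_{\zeta\in\mathcal B_1,\ z(\zeta)=z}\mat R_i(\zeta)\qquad(z\in\Sigma).
\end{equation}

\emph{Step 3: propagation of smallness.}
By the proof of Theorem~\ref{thm:analytic}, $\|\Pj_i(z)\|\leq2$ for $|z|<\gamma/8$. By \eqref{eq:zero} and the Schwarz lemma,
\[
\|\bPi_{(i)}^\perp\Pj_i(z)\|\leq2\cdot2^{-(n_i+1)}\qquad\text{for }|z|\leq\eta/4=\gamma/20.
\]
For $\zeta\in\mathcal B_0\cap Y$, the contour defining $\mat R_i$ lies to the left of $g(x)$, so $\mat R_i=\Pj_i\mat R_i$. Hence the function
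\[
\log\frac{\|\bPi_{(i)}^\perp\mat R_i\|}{2C_Y}+(n_i+1)(v_\nu-w)\log2
\]
is nonpositive on $\mathcal B_0\cap Y$. It is also nonpositive on $\partial X_\nu\cap Y$ and where $w=1$. It is subharmonic on the rest of $Y$, so it is nonpositive on all of $Y$. At the points of $\mathcal B_1$ over $\Sigma$ we have $v_\nu-w\geq\omega/2$. By \eqref{eq:sum},
\[
\|\bPi_{(i)}^\perp\Pj_i(z)\|\leq2MC_Y\,2^{-(n_i+1)\omega/2}\qquad(z\in\Sigma).
\]
The maximum principle extends this bound to $z=1$. It holds for infinitely many $i$, which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{A model problem and the lower bound}
We now construct a pencil whose ground states are the reproducing kernels of the Hardy space. Its projection error can be computed exactly.

\begin{theorem}[Lower bound at every order]\label{thm:lower}
For every $\kappa>0$ there is $R>0$ with the following property. For all $M\geq1$ and $n\geq0$, some one-parameter family in $\mathfrak A(\kappa,M,R)$, whose size may depend on $n$, satisfies
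\[
e_n(\bmu)\geq\frac12\tanh^{n+1}\Bigl(\frac\pi4\bigl(\sqrt{1+\kappa}-1\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\vartheta=\sqrt{1+\kappa}-1$ and $h\in(1/\vartheta,2/\vartheta)$, so that $1+2h<\kappa h^2$. Let $f$ map the unit disc conformally onto the rectangle $(-h,1+h)+\ii(-h,h)$, with $f(0)=0$ and $f'(0)>0$. Its Taylor coefficients are real, and $w(t):=f^{-1}(t)\in[0,1)$ for $t\in[0,1]$. The function $\tanh(\pi f/(4h))$ maps the unit disc into itself and fixes $0$. By the Schwarz lemma,
\begin{equation}\label{eq:w}
w(1)\geq\tanh\frac\pi{4h}.
\end{equation}

Let $\mat F$ be multiplication by $f$ on the Hardy space $H^2\cong\ell^2(\mathbb N_0)$, and set
\[
\A(t):=\mat F\mat F^*+t(\mat I-\mat F-\mat F^*)=(\mat F-t)(\mat F-t)^*+t-t^2.
\]
Then $\|\A'\|\leq\sup|1-2\re f|=1+2h$. For $t\in[0,1]$ we have $|f-t|\geq h$ on the unit circle, so $(\mat F-t)^*(\mat F-t)\geq h^2$. The nonzero spectrum of $(\mat F-t)(\mat F-t)^*$ therefore lies in $[h^2,\infty)$. The range of $\mat F-t$ consists of the functions that vanish at $w(t)$. Thus the lowest eigenvalue $t-t^2$ of $\A(t)$ is simple, its gap is at least $h^2$, and its eigenvector is
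\[
\mat k(t):=(1,w(t),w(t)^2,\dots).
\]
We have $\Pj(t)\mat k(0)=(1-w(t)^2)\mat k(t)$, with $w(0)=0$ and $w'(0)\neq0$. The first $n+1$ Taylor coefficients of this vector therefore form a basis of the span of the first $n+1$ unit vectors. The distance of $\mat k(1)/\|\mat k(1)\|$ from that span is exactly $w(1)^{n+1}$.

Let $\A_N(t)$ be the leading $N\times N$ block of $\A(t)$. By the min--max principle, its second eigenvalue is at least $t-t^2+h^2$. Testing with truncations of $\mat k(t)$ shows that its first eigenvalue decreases to $t-t^2$, uniformly on $[0,1]$. For large $N$, the pencil $\A_N$ thus satisfies \eqref{eq:class} with $M=1$, $\gamma=(1+2h)/\kappa$, and an $R$ depending only on $\kappa$. The convergence of the first eigenvalue and the gap of $\A(t)$ also imply that the ground state projectors $\Pj_N(t)$ converge in norm to $\Pj(t)$.

The $\Pj_N$ are holomorphic and bounded by $2$ for $|z|<1/(8\kappa)$. By Vitali's theorem, the Taylor coefficients of $\mat u_N:=\Pj_N\mat k(0)$ converge to those of $\Pj\mat k(0)$. Since $\Pj_N=\mat u_N\mat u_N^*/\|\mat u_N\|^2$ for real $t$ near $0$, the first $n+1$ of these coefficients span the Taylor space of $\A_N$. Their limits are linearly independent, so the projection error of $\A_N$ at $t=1$ tends to $w(1)^{n+1}$. By \eqref{eq:w}, taking $h$ close to $1/\vartheta$ and then $N$ large proves the theorem for $M=1$. For $M>1$, take the direct sum with the constant block $-\mat I_{M-1}$, and let $R\geq\kappa$. This changes neither the gap nor the error.
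\end{proof}

\begin{corollary}[Worst-case convergence factor]\label{cor:factor}
The two-sided bound \eqref{eq:main} holds for all $\kappa>0$ and $M\geq1$. If $e_n$ is replaced by $\|\Qrb-\Pj\|$ in the definition of $\rho(\kappa,M)$, the factor is unchanged. If it is replaced by $\gamma^{-1}\tr\A(\Qrb-\Pj)$, the factor is squared.
\end{corollary}

\begin{proof}
We have $\min\{\kappa,\sqrt\kappa\}\leq(1+\sqrt2)\vartheta$. The upper bound follows from Theorem~\ref{thm:explicit} for $\kappa\leq1$ and from Theorem~\ref{thm:main} for $\kappa\geq1$. The lower bound is Theorem~\ref{thm:lower}. The last two assertions follow from Lemma~\ref{lem:rr}, since $\|\A(\bmu)\|\leq(R+\kappa)\gamma$.
\end{proof}

\begin{remark}[The required order]
For $s>0$ we have $2e^{-2s}\leq-\log\tanh s\leq2/(e^{2s}-1)$. Let $0<\epsilon<1/2$, and let $n_\epsilon$ be the least order that guarantees $e_n\leq\epsilon$ on $\bigcup_R\mathfrak A(\kappa,M,R)$. Theorems~\ref{thm:explicit} and~\ref{thm:lower} give
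\[
\tfrac12\bigl(e^{\pi\vartheta/2}-1\bigr)\log\frac1{2\epsilon}-1\ \leq\ n_\epsilon\ \leq\ \tfrac12\,e^{160\sqrt{M\kappa}}\log\frac2\epsilon.
\]
For fixed $M$, large $\kappa$ and $\epsilon\leq1/4$, this reads $n_\epsilon=e^{\Theta(\sqrt\kappa)}\log(1/\epsilon)$.
\end{remark}

\begin{remark}[Role of the hypotheses]
The square root is a consequence of affine dependence. Let $w(t)=\tanh(st)$ with $s>0$, and let $-\A(t)$ be the orthogonal projector onto $(1,w,\dots,w^{N-1})$. As $N\to\infty$, its continuation has norm tending to $|1-w^2|/(1-|w|^2)=1/\cos(2sy)$, locally uniformly for $|y|<\pi/(4s)$. So Theorem~\ref{thm:analytic} applies with $\gamma=1$ and $L,1/r_0\lesssim s$, while $e_n\to\tanh^{n+1}s$. Its rate is therefore optimal up to a constant factor in the argument of $\tanh$. The gap along the path cannot be dropped either: for $\A(t)=\operatorname{diag}(t,1-t)$, we have $e_n=1$ at $t=1$ for every $n$.
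\end{remark}

\section{Conclusion and outlook}\label{sec:concl}

For real-analytic families, the Taylor-RBM converges geometrically on the entire component of the gap region that contains the reference parameter, with bounds that do not involve the matrix size. Along affine gapped segments with large $\kappa$ and fixed cluster size, the worst-case order needed per digit of accuracy is exponential in $\sqrt\kappa$. As the tolerance tends to zero, the cluster size can increase this exponent by at most a factor of order $\sqrt{\log2M}$. The lower bound shows that a single reference parameter can be very expensive, which gives a quantitative reason for using several, as proposed in \cite{SZ26}.

We do not know whether the factor $\sqrt{\log2M}$ in \eqref{eq:main} is necessary, or whether $\pi/4$ is the correct constant for $M=1$ as $\kappa\to\infty$. The prefactor in Theorem~\ref{thm:main} comes from a compactness argument, and an explicit value would be useful. All results assume exact arithmetic.

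\end{document}
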